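# Sharp bounds on the minimax risk for the cumulative distribution function given a functional covariate with prescribed small ball probability

Claude

*Autonomous unpublished manuscript*

**Abstract:** The small ball probability of a functional covariate determines the pointwise minimax rate for the conditional cumulative distribution function. We ask what it determines about the integrated rate. We prove a nonasymptotic lower bound for an arbitrary distribution on a Hilbert space, and deduce the slowest and the fastest rates compatible with each of the usual decays of the small ball probability. The two coincide for polynomial decay and differ in the other cases. For a decay like $\exp(-h^{-\alpha})$ and Hölder regularity $\beta$, the rate $(\ln n)^{-s}$ occurs if and only if
$$\frac{2\beta}{\alpha}\le s\le\max\Big\{\frac{2\beta}{\alpha}+\beta,\ \frac{4\beta(1+\alpha)}{\alpha(2+\beta)}\Big\}.$$
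The fastest rate is reached by a Fourier series with random phases, for which the kernel estimator is not minimax. We also find the fastest rate for binary regression and for general metrics.

**MSC subject classifications:** Primary 62G05; secondary 62C20, 62R10.

**Keywords and phrases:** Conditional cumulative distribution function, functional data, integrated risk, Lipschitz extension, minimax lower bound, small ball probability.

## 1. Introduction

A curve $X$ with values in a separable infinite-dimensional Hilbert space $(\mathbb H,\|\cdot\|)$ has no Lebesgue density. In nonparametric estimation, the role of the density is played by the small ball probabilities
$$\varphi^x(h)=\mathbb P(\|X-x\|\le h).$$
We study how much they say about the difficulty of estimating the conditional cumulative distribution function (c.d.f.)
$$F^x(y)=\mathbb P(Y\le y\mid X=x)$$
of a real response $Y$, from independent copies $(X_i,Y_i)_{i\le n}$ of $(X,Y)$.

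Kernel estimators of $F$ were studied by Ferraty, Laksaci and Vieu [8]. With the uniform kernel, $\widehat F_h^x$ is the empirical c.d.f. of the $Y_i$ such that $\|X_i-x\|\le h$, and a fixed c.d.f. if there is none. Chagny and Roche [7] assume that the $\varphi^x$ are comparable to one function $\varphi$ and that $x\mapsto F^x$ is $\beta$-Hölder. They bound both the pointwise and the integrated risk of $\widehat F_h$ by a multiple of
$$h^{2\beta}+\frac1{n\varphi(h)}. \tag{1}$$
They also prove a pointwise lower bound, as Mas [17] did for regression.

The integrated risk is more delicate. Theorem 3(ii) of [7] gives the same lower bound for it, provided that $\varphi^x(h)\ge c\varphi(h)>0$ for every $x$ in a ball of $\mathbb H$. Such a ball contains infinitely many disjoint balls of equal radius, so no distribution meets this condition. Azaïs and Fort [4] make a related remark on another small ball assumption. Requiring comparability only on the support of $X$ removes the obstruction, and leaves a question: *which integrated minimax rates are compatible with a given small ball probability?*

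Earlier results bear on special cases. Kpotufe [13] shows that the classical regression rate is minimax for every doubling measure. Meister [18] obtains the logarithmic kernel rate as the worst case over all designs on a set of given entropy. Other works rely on the structure of a particular law: uniform in Ingster and Stepanova [10], Gaussian in Adcock, Griebel and Maier [1], and log-concave in Bizeul and Klartag [5]. Minimax rates for Lipschitz operators under product measures are studied by Adcock, Maier and Parhi [2] and Liu [15]. We know of no earlier sharp lower bound that holds for every law with a given non-polynomial small ball probability.

Our main goal is to prove such a bound and to show that it cannot be improved. It requires no independent coordinates, density or convexity. Its form reflects both the Hilbert geometry of the covariate and the monotonicity of a c.d.f., and we show that it changes with the metric or with the type of response.

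Section 2 fixes the framework. The general lower bound is given in Section 3, and the possible rates are described in Section 4. Section 5 treats binary responses and other metrics. Proofs are gathered in Section 6, with one computation left to the Appendix.

## 2. Integrated risk and small ball probability

### 2.1. Minimax risk

Let $\mu$ be the law of $X$ and $S$ its support. We take $D=[0,1]$ and write $\|f\|_D^2=\int_Df^2$. For $\beta\in(0,1]$, the class $\mathcal F_\beta$ consists of the maps $x\mapsto F^x$, from $\mathbb H$ to the set of c.d.f.'s, such that
$$\|F^x-F^{x'}\|_D\le\|x-x'\|^\beta .$$
With $X'$ an independent copy of $X$, the minimax risk is
$$\mathcal R_n=\inf_{\widehat F}\ \sup_{F\in\mathcal F_\beta}\mathbb E\big[\|\widehat F^{X'}-F^{X'}\|_D^2\big].$$
As in the lower bounds of [7], $\mu$ is fixed and the estimator may depend on it. The symbols $\lesssim$ and $\asymp$ refer to large $n$ or small $h$, with constants independent of $n$ and $h$.

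### 2.2. Assumptions

Fix $x_0\in S$ and put $\varphi=\varphi^{x_0}$. We do not centre $X$, since translations leave the risk unchanged.

**$H_\varphi$** There is $C_\varphi\ge1$ such that $C_\varphi^{-1}\varphi\le\varphi^x\le C_\varphi\varphi$ for all $x\in S$.

We call $X$ *homogeneous* when $C_\varphi=1$. We consider three decays, each with a local dimension $\kappa(h)$.

**$H_L$** $\ln(1/\varphi(h))\asymp\kappa(h):=h^{-\alpha}$, with $\alpha>0$.

**$H_M$** $\ln(\varphi(Ah)/\varphi(h))\asymp\kappa(h):=\ln^{\alpha-1}(1/h)$ for some $A\ge2$, with $\alpha>1$.

**$H_P$** $\varphi(h)\asymp h^\gamma$, with $\gamma>0$. Here $\kappa(h):=1$.

Assumption $H_L$ contains Assumption $H_{X,L}$ of [7], which reads, for small $h$,
$$c_1h^{\gamma_1}e^{-c_2h^{-\alpha}}\le\varphi(h)\le C_1h^{\gamma_2}e^{-c_2h^{-\alpha}}. \tag{2}$$
Assumption $H_M$ contains the case $\varphi(h)\asymp h^\gamma\exp(-c_2\ln^\alpha(1/h))$ of their $H_{X,M}$, and $H_P$ is their $H_{X,F}$. In all three cases there are $A\ge2$ and $c,C>0$ such that, for small $h$,
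$$\varphi(Ah)\ge e^{c\kappa(h)}\varphi(h),\qquad \varphi(2t)\le e^{C\kappa(h)}\varphi(t)\ \text{ for all }t\ge h. \tag{3}$$

### 2.3. Upper bound

Let $h_n=\inf\{h:\ nh^{2\beta}\varphi(h)\ge1\}$ and $\kappa_n=\kappa(h_n)$. Then $h_n\to0$ and
$$n\varphi(h_n)\ge h_n^{-2\beta},\qquad n\varphi(h_n/2)\le(h_n/2)^{-2\beta}. \tag{4}$$
Under $H_L$ we have $h_n\asymp(\ln n)^{-1/\alpha}$ and $\kappa_n\asymp\ln n$. Under $H_M$ we have $\ln(1/h_n)\asymp(\ln n)^{1/\alpha}$ and $\kappa_n\asymp(\ln n)^{1-1/\alpha}$.

Given $X'$ and the number $N$ of observations within distance $h$ of it, the risk of $\widehat F_h$ is at most $h^{2\beta}+1/(N+1)$. Under $H_\varphi$ this gives (1), and hence
$$\mathcal R_n\lesssim h_n^{2\beta}. \tag{5}$$

## 3. Lower bound for an arbitrary covariate

The first result is nonasymptotic and uses none of the assumptions of Section 2.2.

**Theorem 1.** *Let $B$ be a Borel set with $\mu(B)>0$, covered by at most $e^k$ balls of radius $\eta$, where $k\ge1$ is an integer. Let $\mu_B=\mu(\cdot\mid B)$, let $\ell>0$, and set*
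$$\Lambda=\sup_{x\in B}\int\exp\Big(-\frac{(\|x-x'\|-6\eta)_+^2}{2\ell^2}\Big)\,d\mu_B(x').$$
*If $\Lambda\le2^{-11}$, then, for a numerical constant $c>0$,*
$$\mathcal R_n\ge c\,\mu(B)\max_{1\le m\le k}\min\Big\{\Big(\frac{m\ell^2}{k}\Big)^{\beta},\ \frac1{m^2},\ \frac1{nm\Lambda}\Big\}.$$

The integer $m$ is the number of subintervals of $D$ on which the c.d.f. is perturbed. The three terms come from the Hölder condition, from monotonicity, and from the information in the sample.

**Corollary 1.** *Suppose that, for all small $h$, $\sup_x\varphi^x(h)\le\exp(-ch^{-\alpha})$ and some set of probability at least $1/2$ is covered by $\exp(Ch^{-\alpha})$ balls of radius $h$. Then $\mathcal R_n\gtrsim(\ln n)^{-s^*}$, where*
$$s^*=\max\Big\{\frac{2\beta}\alpha+\beta,\ \frac{4\beta(1+\alpha)}{\alpha(2+\beta)}\Big\}.$$

The second term is the larger one when $\beta(1+2/\alpha)<2$.

## 4. Minimax rates

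### 4.1. Bounds valid for every distribution

Define
$$v_n=\min\Big\{\Big(\frac{h_n^2}{\kappa_n}\Big)^{\beta},\ \Big(\frac{h_n}{\kappa_n}\Big)^{4\beta/(2+\beta)}\Big\},\qquad u_n=\Big(\frac{h_n}{\kappa_n}\Big)^{2\beta}.$$
For large $n$ we have $u_n\le v_n\le h_n^{2\beta}$. Table 1 gives their orders.

**Theorem 2.** *Under $H_\varphi$ and any of $H_L$, $H_M$, $H_P$, we have $v_n\lesssim\mathcal R_n\lesssim h_n^{2\beta}$.*

TABLE 1. *Slowest minimax rate (a), fastest rate in a Hilbert space (b), and fastest rate for a binary response or a general metric (c).*

| | $H_L$ | $H_M$ | $H_P$ |
|---|---|---|---|
| (a) $h_n^{2\beta}$ | $(\ln n)^{-2\beta/\alpha}$ | $h_n^{2\beta}$ | $n^{-2\beta/(2\beta+\gamma)}$ |
| (b) $v_n$ | $(\ln n)^{-s^*}$ | $h_n^{2\beta}(\ln n)^{-\beta(1-1/\alpha)}$ | $n^{-2\beta/(2\beta+\gamma)}$ |
| (c) $u_n$ | $(\ln n)^{-2\beta/\alpha-2\beta}$ | $h_n^{2\beta}(\ln n)^{-2\beta(1-1/\alpha)}$ | $n^{-2\beta/(2\beta+\gamma)}$ |

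The last column is classical (see [13]) and is shown for comparison.

### 4.2. Processes attaining the bounds

**Tree processes.** Let $(r_k)_{k\ge0}$ be positive, non-increasing and tending to $0$. Let $(e_w)$ be an orthonormal family indexed by finite binary words. For a sequence $\omega$ of independent fair bits, set
$$X=\sum_{k\ge1}\sqrt{(r_{k-1}^2-r_k^2)/2}\ e_{\omega_1\cdots\omega_k}. \tag{6}$$
Two sequences whose longest common prefix has length $k$ give points at distance $r_k$.

**Random phase series.** Let $(\sigma_j)$ be square summable and let the $\Theta_j$ be independent and uniform on $[-\pi,\pi]$. In $\mathbb L^2([0,1])$, set
$$X(t)=\sqrt2\sum_{j\ge1}\sigma_j\cos(2\pi jt-\Theta_j). \tag{7}$$
Then $\|X-X'\|^2=\sum_j\sigma_j^2\big(2-2\cos(\Theta_j-\Theta_j')\big)$.

Both kinds of process are homogeneous.

**Theorem 3.** *Fix one of $H_L$, $H_M$, and its parameter $\alpha$.*

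*(i) Some tree process satisfies the assumption and has $\mathcal R_n\asymp h_n^{2\beta}$.*

*(ii) The series (7) satisfies the assumption and has $\mathcal R_n\asymp v_n$, if $\sigma_j=j^{-1/2-1/\alpha}$ for $H_L$ and $\sigma_j=j^{-1}\exp(-j^{1/(\alpha-1)})$ for $H_M$.*

*(iii) In the case of $H_L$, let $(\rho_n)$ be any non-increasing sequence with $\rho_{n^2}\asymp\rho_n$ and*
$$(\ln n)^{-s^*}\lesssim\rho_n\lesssim(\ln n)^{-2\beta/\alpha}.$$
*Then some homogeneous process satisfies $H_L$ and has $\mathcal R_n\asymp\rho_n$.*

*In the case of $H_L$, the processes in (i) and (ii) also satisfy (2).*

Thus, under $H_\varphi$ and $H_L$, the possible exponents form exactly the interval $[2\beta/\alpha,s^*]$. For $\alpha=2$ and $\beta=1/2$ it is $[1/2,6/5]$. Under (2), the pointwise rate is $(\ln n)^{-2\beta/\alpha}$ by Theorems 1(i) and 3(i) of [7]. For the series (7), the integrated minimax risk is therefore of smaller order than the pointwise one at every point of the support.

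### 4.3. Consequence for kernel estimators

The kernel estimator could still do better than (1) on the series (7). It does not reach the minimax rate, even with the oracle bandwidth.

**Proposition 1.** *For the series (7) with $\sigma_j=j^{-1/2-1/\alpha}$ and the uniform kernel,*
$$\sup_{F\in\mathcal F_\beta}\ \inf_{h>0}\ \mathbb E\big[\|\widehat F_h^{X'}-F^{X'}\|_D^2\big]\gtrsim(\ln n)^{2\beta/(2+\beta)}\,\mathcal R_n .$$

## 5. Impact of the response and of the metric

Section 2 remains valid when $\mathbb H$ is replaced by a separable metric space with distance $d$. Let $\mathcal R_n^{\rm bin}\le\mathcal R_n$ be the minimax risk over the $F\in\mathcal F_\beta$ for which $Y\in\{0,1\}$. This is the minimax risk for the $\beta$-Hölder regression function $f(x)=\mathbb P(Y=1\mid X=x)$.

**Theorem 4.** *(i) In any separable metric space, under $H_\varphi$ and any of $H_L$, $H_M$, $H_P$, we have $\mathcal R_n\ge\mathcal R_n^{\rm bin}\gtrsim u_n$.*

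*(ii) The series of Theorem 3(ii) have $\mathcal R_n^{\rm bin}\asymp u_n$.*

*(iii) For each of $H_L$, $H_M$ and each admissible $\alpha$, some homogeneous process in $C([0,1])$, with the uniform norm, satisfies the assumption and has $\mathcal R_n\asymp u_n$.*

Under $H_L$ and $H_M$ we have $u_n=o(v_n)$. For these series the c.d.f. is therefore strictly harder to estimate than a regression function. Part (iii) shows that the Hilbert structure cannot be dropped from Theorem 2.

## Concluding remarks

- Theorem 3(iii) concerns $H_L$ only. Under $H_M$ we have identified the two extreme rates, and have not described those in between.
- The fast rates are attained by projection estimators that use the law of $X$. We do not know whether one estimator can attain $\mathcal R_n$ for all homogeneous laws at once.

## 6. Proofs

### 6.1. Preliminary notation and results

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\mu$ for the $\mathbb L^2(\mu)$ norm of scalar or Hilbert-valued maps. The lemmas of Assouad and Fano can be found in [19]. Gaussian concentration and the Sudakov–Fernique and Efron–Stein inequalities can be found in [6]. We also use the following results.

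- **Kirszbraun [12].** A Lipschitz map from a subset of a Hilbert space to $\mathbb R^m$ extends to the whole space with the same constant.
- **Johnson and Lindenstrauss [11].** A set of at most $e^k$ points of $\mathbb H$, $k\ge1$, admits a map $T$ to $\mathbb R^q$, $q\le Ck$, with $\|a-a'\|\le|Ta-Ta'|\le2\|a-a'\|$.
- **Monotone functions [20, Theorem 2.7.5].** For $\delta\le1$, the c.d.f.'s have a $\delta$-net in $\mathbb L^2(D)$ of cardinality at most $e^{C/\delta}$.

For $t\in(0,1]$ and an integer $k\ge1$, the choice $m=\min(k,\lfloor t^{-\beta/(2+\beta)}\rfloor)$ gives
$$\max_{1\le m\le k}\min\{(tm)^\beta,m^{-2}\}\ge\tfrac12\min\{(tk)^\beta,\ t^{2\beta/(2+\beta)}\}. \tag{8}$$

Let $\Psi_i$ be the tent function with slopes $\pm1$ supported on $[(i-1)/m,i/m]$. For $w:\mathbb H\to[-1,1]^m$ and $\delta>0$, put
$$F_w^x(y)=y+\delta m\sum_{i=1}^mw_i(x)\Psi_i(y),\qquad y\in[0,1].$$
Since $\|\Psi_i\|_D^2=1/(12m^3)$,
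$$\|F_w^x-F_{w'}^{x'}\|_D^2=\frac{\delta^2}{12m}\,|w(x)-w'(x')|^2. \tag{9}$$

**Lemma 1.** *If $w$ is $L$-Lipschitz and $\delta^2\le\min\{m^{-2},(m/L^2)^\beta\}$, then $F_w\in\mathcal F_\beta$. The Kullback divergence of each $F_w^x$ from the uniform law is at most $\delta^2m^2$.*

*Proof.* The density of $F_w^x$ takes the values $1\pm\delta mw_i(x)\ge0$. Its $\chi^2$ divergence from the uniform law is at most $\delta^2m^2$, and this bounds the Kullback divergence. By (9),
$$\|F_w^x-F_w^{x'}\|_D\le\delta\min\{1,L\|x-x'\|/\sqrt m\}\le\delta(L/\sqrt m)^\beta\|x-x'\|^\beta.\qquad\square$$

**Lemma 2.** *In a metric space, let $A_1,\dots,A_M$ be Borel sets at mutual distances at least $\varepsilon\in(0,1]$, with total mass at least $1/4$. If the open $\varepsilon/2$-neighbourhood of each has mass at most $\tau$, then $\mathcal R_n^{\rm bin}\ge c\min\{\varepsilon^{2\beta},1/(n\tau)\}$.*

*Proof.* Let $t=\frac18\min\{\varepsilon^\beta,(n\tau)^{-1/2}\}$. For signs $s_i$, consider
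$$f(x)=\tfrac12+t\sum_is_i\big(1-2d(x,A_i)/\varepsilon\big)_+ .$$
At most one summand is nonzero at each point. Hence $f\in[3/8,5/8]$ and
$$|f(x)-f(x')|\le2t\min\{1,2d(x,x')/\varepsilon\}\le d(x,x')^\beta.$$
Changing $s_i$ changes $f$ by $2t$ on $A_i$. The Kullback divergence between the two laws of the sample is at most $(64/15)\,n\tau(2t)^2<1/2$. Assouad's lemma gives $\mathcal R_n^{\rm bin}\ge ct^2\sum_i\mu(A_i)$. $\square$

For a finite-dimensional $V\subset\mathbb L^2(\mu)$, let $\Pi_V$ be the orthogonal projection, acting on the variable $x$. Set $b(V)=\sup_{F\in\mathcal F_\beta}\|F-\Pi_VF\|_\mu^2$, and define $b^{\rm bin}(V)$ in the same way for binary responses.

**Lemma 3.** *(i) $\mathcal R_n\le b(V)+\dim(V)/n$, and likewise for binary responses.*

*(ii) Assume $H_L$ or $H_M$, and let $\dim V_h\le e^{C_0\kappa(h)}/\varphi(h)$ for small $h$. Then there is a constant $A_1\ge1$ such that $\dim V_{A_1h_n}\lesssim nu_n$.*

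*Proof.* (i) Let $(\phi_j)$ be an orthonormal basis of $V$. The statistic $n^{-1}\sum_i\phi_j(X_i)\mathbf 1_{\{Y_i\le y\}}$ estimates the $j$th coefficient of $x\mapsto F^x(y)$ without bias and with variance at most $1/n$. Sum over $j$ and integrate over $y$.

(ii) Take $A_1=A^i$ with $ci\ge C_0+1$, where $A$ and $c$ come from (3). For $h=A_1h_n$ we get $\varphi(h)\ge e^{(C_0+1)\kappa(h)}\varphi(h_n)$. By (4), $\dim V_h\le nh_n^{2\beta}e^{-\kappa(h)}\lesssim nu_n$, since $\kappa(h)\asymp\kappa_n$. $\square$

### 6.2. Proof of Theorem 1

#### 6.2.1. Main part of the proof

The hypotheses are provided by the following lemma, proved in Section 6.2.2.

**Lemma 4.** *There is a numerical constant $L$ with the following property. For each $m\le k$, there are $M\ge\frac12\exp(m/(512\Lambda))$ maps $\mathbb H\to[-1,1]^m$ that are $(2L\sqrt k/\ell)$-Lipschitz and whose mutual distances in $\mathbb L^2(\mu_B)$ are at least $\sqrt m/32$.*

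Since $m/(512\Lambda)\ge4$, we have $\ln M\ge\max\{4\ln2,\ m/(1024\Lambda)\}$. Take
$$\delta^2=\min\Big\{\Big(\frac{m\ell^2}{4L^2k}\Big)^\beta,\ \frac1{m^2},\ \frac1{4096\,nm\Lambda}\Big\}.$$
By Lemma 1, the $M$ corresponding functions $F_w$ lie in $\mathcal F_\beta$. By (9), their squared distances for $\|\cdot\|_\mu$ are at least $\mu(B)\delta^2/12288$.

Compare the law of the sample under $F_w$ with its law when $Y$ is uniform and independent of $X$. The divergence is at most $n\delta^2m^2\le(\ln M)/4$. By Fano's lemma, every test between the $M$ hypotheses has average error at least $1/2$. Hence $\mathcal R_n\ge c\mu(B)\delta^2$. $\square$

#### 6.2.2. Proof of Lemma 4

The pairing of dimension reduction with Kirszbraun's theorem comes from [11]. Gottlieb and Krauthgamer [9] combine both with a Gaussian kernel to embed doubling sets. Here we need many maps that are far from one another.

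• **Step 1. Dimension reduction.** Apply the Johnson–Lindenstrauss lemma to the centres of the balls, and extend the result to a $2$-Lipschitz map $T:\mathbb H\to\mathbb R^q$, $q\le Ck$. Passing through the nearest centres gives
$$|Tx-Tx'|\ge\|x-x'\|-6\eta,\qquad x,x'\in B. \tag{10}$$

• **Step 2. A random map far from any given map.** Let $G=(G_1,\dots,G_m)$ consist of independent smooth centred Gaussian fields on $\mathbb R^q$ with covariance $\exp(-|z-z'|^2/2)$. Let $g(x)$ be $G(Tx/\ell)$ with each coordinate truncated to $[-1,1]$.

The map $x\mapsto G(Tx/\ell)$ is a Gaussian vector of $\mathbb L^2(\mu_B;\mathbb R^m)$. By (10) and Schur's test, its covariance operator has norm at most $\Lambda$. For a fixed measurable $w$ with values in $[-1,1]^m$, the variable $Z=\|g-w\|_{\mu_B}$ is a $1$-Lipschitz function of this vector.

Each coordinate of $g(x)$ has variance at least $1/4$, so $\mathbb EZ^2\ge m/4$. As $Z\le2\sqrt m$, we get $\mathbb EZ\ge\sqrt m/8$. Gaussian concentration then gives
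$$\mathbb P\big(\|g-w\|_{\mu_B}\le\sqrt m/16\big)\le\exp\big(-m/(512\Lambda)\big). \tag{11}$$

• **Step 3. Lipschitz correction.** Let $\nabla G$ be the Jacobian matrix of $G$. Consider the Gaussian process $\langle v,\nabla G(z)u\rangle$, with $z,u,v$ in unit balls. For unit vectors $u,u'$ we have $\mathbb E(\partial_uG_1)^2=1$ and $\mathbb E(\partial_{u'}\partial_uG_1)^2\le3$. The increments of the process therefore have variance at most
$$5\big(|z-z'|^2+|u-u'|^2+|v-v'|^2\big).$$
The Sudakov–Fernique inequality yields
$$\mathbb E\sup_{|z|\le1}\|\nabla G(z)\|_{\rm op}\le\sqrt5\,(2\sqrt q+\sqrt m)\le C\sqrt k .$$

Let $E$ be the random set of $x$ such that $\|\nabla G\|_{\rm op}\le L\sqrt k$ on the unit ball around $Tx/\ell$. By stationarity and Markov's inequality, $\mathbb E\,\mu_B(E^c)\le C/L$. Fix $L\ge2$ so that the event $\Omega=\{\mu_B(E^c)\le2^{-12}\}$ has probability at least $1/2$.

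For $x,x'\in E$ we have $|g(x)-g(x')|\le L\sqrt k\,|Tx-Tx'|/\ell$. This follows from the gradient bound if $|Tx-Tx'|\le\ell$, and from $|g(x)-g(x')|\le2\sqrt m$ otherwise. Extend $g|_E$ by Kirszbraun's theorem and truncate again. We obtain a $(2L\sqrt k/\ell)$-Lipschitz map $\tilde g:\mathbb H\to[-1,1]^m$. On $\Omega$,
$$\|\tilde g-g\|_{\mu_B}\le2\sqrt{m\,\mu_B(E^c)}\le\sqrt m/32 .$$

• **Step 4. Selection.** Suppose that fewer than $\frac12\exp(m/(512\Lambda))$ maps have been chosen. By (11), there is a realisation in $\Omega$ for which $g$ is at distance more than $\sqrt m/16$ from all of them. The corresponding $\tilde g$ is at distance more than $\sqrt m/32$ from all of them, and we add it to the family. $\square$

### 6.3. Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1.** Choose $\eta\asymp(\ln n)^{-1/\alpha}$ with $\sup_x\varphi^x(8\eta)\le n^{-2}$, and let $\ell=\eta/\sqrt{\ln n}$. Theorem 1 applies with $\mu(B)\ge1/2$ and $k\asymp\ln n$. Splitting the integral at distance $8\eta$ gives $\Lambda\le3n^{-2}$, so the third term of the minimum exceeds $1$. Inequality (8) with $t=\ell^2/k$ gives
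$$\mathcal R_n\gtrsim\min\{\ell^{2\beta},\ (\ell^2/k)^{2\beta/(2+\beta)}\}, \tag{12}$$
which has order $(\ln n)^{-s^*}$. $\square$

**Proof of Theorem 2.** The upper bound is (5). Under $H_P$ we have $v_n=u_n$, and the lower bound is Theorem 4(i), proved independently in Section 6.6.

Assume $H_L$ or $H_M$, and take $B=S$ and $\eta=h_n/(16A)$. A subset of $S$ with mutual distances greater than $\eta$ has at most $C_\varphi/\varphi(\eta/2)$ points. By (3) and (4), we may therefore take $k\asymp\ln n$.

Split the integral defining $\Lambda$ into the ball of radius $8\eta$ and the shells $2^{i+3}\eta<\|x-x'\|\le2^{i+4}\eta$, $i\ge0$. By (3),
$$\Lambda\le C_\varphi\,\varphi(8\eta)\Big[1+\sum_{i\ge0}\exp\big(C(i+1)\kappa_n-2\cdot4^i\eta^2/\ell^2\big)\Big].$$
With $\ell^2=\eta^2/((C+1)\kappa_n)$, the bracket is at most $2$. Thus $\Lambda\to0$, and (3) and (4) give $n\Lambda\lesssim e^{-c\kappa_n}h_n^{-2\beta}$. Since $e^{c\kappa_n}/k\to\infty$, the third term in Theorem 1 is at least $h_n^{2\beta}\ge\ell^{2\beta}$ for large $n$. So (12) holds with $\ell^2\asymp h_n^2/\kappa_n$.

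Under $H_L$ we have $k\asymp\kappa_n$, and (12) is the claim. Under $H_M$ we have $k\ell^\beta\to0$, so the minimum in (12) equals $\ell^{2\beta}\gtrsim v_n$. $\square$

### 6.4. Proof of Theorem 3

#### 6.4.1. Proof of (i)

Let $\varphi_0$ be an increasing bijection of $[0,1]$ that equals $\exp(-h^{-\alpha})$, respectively $\exp(-\ln^\alpha(1/h))$, near $0$. Take $r_k=\varphi_0^{-1}(2^{-k})$ in (6).

If $r_k\le h<r_{k-1}$, a ball of radius $h$ in $S$ is a cylinder obtained by fixing the first $k$ bits. Hence $\varphi_0/2\le\varphi\le\varphi_0$. This gives the required assumption, and also (2) in the first case.

For $h=h_n/2$, these cylinders are more than $h$ apart and have mass $\varphi(h_n/2)$. Lemma 2 and (4) give $\mathcal R_n\gtrsim h_n^{2\beta}$, and (5) concludes. $\square$

#### 6.4.2. Proof of (ii): small ball probability

In both cases $j^a\sigma_j$ is non-increasing for some $a>1/2$, namely $a=1/2+1/\alpha$ or $a=1$. For $\ell\le\sigma_1$, let
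$$p=p(\ell)=\#\{j:\sigma_j\ge\ell\},\qquad P(\ell)=\prod_{j\le p}\frac{\ell}{\sigma_j}=\exp\Big(-\int_\ell^\infty p(s)\frac{ds}s\Big).$$
For $j>p$ we have
$$\sigma_j\le\ell\,\big((p+1)/j\big)^a. \tag{13}$$

Take for $x_0$ the curve with zero phases. We claim that, for all $h>0$,
$$\varphi(C\ell\sqrt p)\ge\pi^{-p}P(\ell),\qquad\varphi(h)\le\Big(\frac{2h}{\ell\sqrt p}\Big)^pP(\ell). \tag{14}$$
Recall that $4\theta^2/\pi^2\le2-2\cos\theta\le\theta^2$ on $[-\pi,\pi]$. For the first inequality, require $|\Theta_j|\le\ell/\sigma_j$ for $j\le p$ and bound the other terms by (13). For the second, compute the volume of the ellipsoid $\sum_{j\le p}\sigma_j^2\theta_j^2\le\pi^2h^2/4$, using that the unit ball of $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}$.

Set $\ell_h=h/\sqrt{\kappa(h)}$. For fixed $t>0$ and $\ell=t\ell_h$, we have, as $h\to0$,
$$p\sim t^{-\zeta}\kappa(h),\qquad \ell\sqrt p\sim t^{1-\zeta/2}h,$$
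where $\zeta=1/a<2$ in the first case and $\zeta=0$ in the second. Apply the first inequality of (14) with $t$ small, and the second with $t=1$. Since $P(t\ell_h)\ge t^{p(t\ell_h)}P(\ell_h)$ for $t\le1$, we obtain
$$\ln(1/\varphi(h))=\Phi(h)+O(\kappa(h)), \tag{15}$$
with $\Phi(h)=\ln(1/P(\ell_h))$.

In the first case, $\Phi(h)\le ah^{-\alpha}$. The second inequality of (14) with $t$ large gives $\varphi(h)\le e^{-ch^{-\alpha}}$, so $H_L$ holds. The finer estimate (2) is proved in the Appendix.

In the second case, $\Phi(h)-\Phi(2h)\asymp\kappa(h)$, and $\kappa(2^ih)\sim\kappa(h)$ for fixed $i$. Summing $i$ such increments dominates the error in (15) when $i$ is large. So $H_M$ holds with $A=2^i$.

#### 6.4.3. Proof of (ii): risk

Let $a_j=\ell^2/\sigma_j^2$ for $j\le p$, and $a_j=(j/(p+1))^{a-1/2}$ for $j>p$. Let $V(\ell)$ be the space of real trigonometric polynomials in $(\Theta_j)$ whose integer frequencies $\nu$ satisfy $\sum_ja_j\nu_j^2\le p$. Write $\Pi=\Pi_{V(\ell)}$. The next lemma is a periodic counterpart of the weighted Sobolev estimates of [1].

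**Lemma 5.** *We have $\dim V(\ell)\le e^{Cp}/P(\ell)$. For every $m$ and every $1$-Lipschitz $f:\mathbb H\to\mathbb R^m$,*
$$\|f-\Pi f\|_\mu^2\le C\ell^2\min\{1,m/p\}.$$

*Proof.* The dimension is at most $e^p\prod_j\sum_{i\in\mathbb Z}e^{-a_ji^2}$. The inner sum is at most $3\sigma_j/\ell$ for $j\le p$, and at most $1+4e^{-a_j}$ for $j>p$. Since $\sum_{j>p}e^{-a_j}\le Cp$, the first claim follows.

By conditioning on $\Theta_1,\dots,\Theta_J$ and letting $J\to\infty$, we may assume that $f$ depends on finitely many phases. It is $1$-Lipschitz for the norm $(\sum_j\sigma_j^2\theta_j^2)^{1/2}$. Almost everywhere, the matrix with columns $\partial_jf/\sigma_j$ thus has operator norm at most $1$. Each column has norm at most $1$, and the squared norms sum to at most $m$.

By (13), $a_j\sigma_j^2\le\ell^2$ for all $j$, and $\sum_ja_j\sigma_j^2\le Cp\ell^2$. Parseval's identity now gives
$$\|f-\Pi f\|_\mu^2\le\frac1p\sum_ja_j\|\partial_jf\|_\mu^2\le\frac{C\ell^2\min\{m,p\}}p.\qquad\square$$

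**Lemma 6.** *We have*
$$b(V(\ell))\le C\min\{\ell^{2\beta},(\ell^2/p)^{2\beta/(2+\beta)}\},\qquad b^{\rm bin}(V(\ell))\le C(\ell^2/p)^\beta.$$

*Proof.* Let $F\in\mathcal F_\beta$, $\varepsilon\in(0,1]$ and $\delta=\varepsilon^\beta$. Take a $\delta$-net $\mathcal N$ of the c.d.f.'s with at most $e^m$ elements, where $m\le C/\delta$ is a positive integer. Take also a maximal $\varepsilon$-separated subset $\mathcal Z$ of the compact set $S$.

For $z\in\mathcal Z$, choose $\widetilde F^z\in\mathcal N$ within $\delta$ of $F^z$. For $x\in S$, let $\widetilde F^x$ be the value at a nearest point of $\mathcal Z$. Then $\|\widetilde F^x-F^x\|_D\le2\delta$, and $\widetilde F$ is $(3\delta/\varepsilon)$-Lipschitz on $\mathcal Z$.

Let $\Gamma:\operatorname{span}\mathcal N\to\mathbb R^m$ be a linear map whose matrix, in orthonormal bases, has independent centred Gaussian entries of variance $1/m$. Let $L_\Gamma$ be its Lipschitz constant on $\mathcal N$. Then $mL_\Gamma^2$ is a maximum of at most $e^{2m}$ variables with law $\chi_m^2$. From $\mathbb Ee^{\chi_m^2/4}=2^{m/2}$ we get $\mathbb EL_\Gamma^2\le10$.

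For each $\Gamma$, extend $\Gamma\widetilde F$ from $\mathcal Z$ to a $(3L_\Gamma\delta/\varepsilon)$-Lipschitz map on $\mathbb H$. On $S$, the extension is within $3L_\Gamma\delta$ of $\Gamma\widetilde F$. Since $\Gamma$ commutes with $\Pi$, Lemma 5 gives
$$\|\Gamma(\widetilde F-\Pi\widetilde F)\|_\mu^2\le CL_\Gamma^2\,\delta^2\Big(1+\frac{\ell^2}{\varepsilon^2}\min\Big\{1,\frac mp\Big\}\Big).$$
The left-hand side has expectation $\|\widetilde F-\Pi\widetilde F\|_\mu^2$. Hence
$$\|F-\Pi F\|_\mu^2\le C\varepsilon^{2\beta}\Big(1+\frac{\ell^2}{\varepsilon^2}\min\Big\{1,\frac{\varepsilon^{-\beta}}p\Big\}\Big).$$
The choice $\varepsilon=\min\{\ell,(\ell^2/p)^{1/(2+\beta)}\}$ proves the first claim.

For a binary response, extend the real function $f$ from $\mathcal Z$ directly. Then use Lemma 5 with $m=1$, and take $\varepsilon=\ell/\sqrt p$. $\square$

By Lemma 5 and (15), Lemma 3(ii) applies to $V_h=V(\ell_h)$. For $h=A_1h_n$ we have $\ell_h^2\asymp h_n^2/\kappa_n$ and $p\asymp\kappa_n$. The space $W_n=V_{A_1h_n}$ therefore satisfies
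$$\dim W_n\lesssim nu_n,\qquad b(W_n)\lesssim v_n,\qquad b^{\rm bin}(W_n)\lesssim u_n. \tag{16}$$
Lemma 3(i) gives $\mathcal R_n\lesssim v_n$, and Theorem 2 gives the reverse inequality. $\square$

#### 6.4.4. Proof of (iii)

We may assume $\rho_1\le1$. Let $X$ be the sum of two independent processes lying in orthogonal subspaces. The first is a copy of the series of (ii). The second is the tree process with $r_k=\rho_{2^k}^{1/(2\beta)}$. Denote their small ball probabilities by $\varphi_1$ and $\varphi_2$.

The process $X$ is homogeneous, and $\varphi_1(h/2)\varphi_2(h/2)\le\varphi(h)\le\varphi_1(h)$. Since $\varphi_2(r_k)\ge2^{-k}$ and $r_k\lesssim k^{-1/\alpha}$, Assumption $H_L$ holds.

For the lower bound, apply Lemma 2 to the cylinders of length $k=\lceil\log_2n\rceil$. It gives $\mathcal R_n\gtrsim r_k^{2\beta}\ge\rho_{n^2}\asymp\rho_n$.

For the upper bound, let $n'=\lfloor n^{1/4}\rfloor$ and $k=\lfloor\log_2n'\rfloor$. Let $V$ be the tensor product of $W_{n'}$ with the functions of the first $k$ bits, so that $\dim V\lesssim\sqrt n$. Replacing the tree component by a fixed point of its cylinder moves $F$ by at most $r_k^\beta$. Applying (16) on each cylinder then gives
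$$b(V)\lesssim r_k^{2\beta}+(\ln n')^{-s^*}\lesssim\rho_n.$$
Lemma 3(i) concludes. $\square$

### 6.5. Proof of Proposition 1

Let $J=\lceil8\ln(2n)\rceil$ and $m\le J$. The map $w=(\cos\Theta_{J+i})_{i\le m}$ extends to a $\sigma_{2J}^{-1}$-Lipschitz map $\mathbb H\to[-1,1]^m$. Take $F=F_w$ with $\delta^2=\min\{m^{-2},(m\sigma_{2J}^2)^\beta\}$, so that $F\in\mathcal F_\beta$ by Lemma 1. By (9), $\mathbb E\|F^{X'}-\mathbb EF^{X'}\|_D^2=\delta^2/24$.

Fix $h$. By homogeneity, the number $N$ of observations within $h$ of $X'$ is independent of $X'$. Given $N=0$, the risk is therefore at least $\delta^2/24$. If $\varphi(h)<1/(2n)$, this event has probability at least $1/2$.

Suppose now that $\varphi(h)\ge1/(2n)$, and set $\lambda_j=\mathbb E[\cos\Theta_j\mid\|X-x_0\|\le h]$. If $i<j$ and $\cos\Theta_i\le\cos\Theta_j$, exchanging the two phases does not increase $\|X-x_0\|$. Hence $(\lambda_j)$ is non-increasing. By Jensen's inequality and Hoeffding's lemma,
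$$\exp\Big(\sum_{j\le J}\lambda_j^2\Big)\le\frac1{\varphi(h)}\,\mathbb E\exp\Big(\sum_{j\le J}\lambda_j\cos\Theta_j\Big)\le2n\exp\Big(\frac12\sum_{j\le J}\lambda_j^2\Big).$$
It follows that $\lambda_j\le1/2$ for $j\ge J$.

Given $X'$ and $N\ge1$, the mean of $\widehat F_h^{X'}$ is $F_w^{X'}$ with each $\cos\Theta_j'$ multiplied by $\lambda_j$, by symmetry of the phase differences. The integrated squared bias is thus at least $\delta^2/96$.

In all cases the risk is at least $\delta^2/96$. Since $\sigma_{2J}^2\asymp h_n^2/\kappa_n$ and $J\asymp\kappa_n$, inequality (8) provides $m$ such that
$$\delta^2\gtrsim\min\{h_n^{2\beta},(h_n^2/\kappa_n)^{2\beta/(2+\beta)}\}\ge\kappa_n^{2\beta/(2+\beta)}v_n .$$
Theorem 3(ii) concludes. $\square$

### 6.6. Proof of Theorem 4

**Proof of (i).** We use the ball-growing argument of Awerbuch [3]. Let $h=h_n/4$, and write $B(x,r)$ for closed balls. By a packing argument and (3), each set $S\cap B(x,2h)$, $x\in S$, is covered by at most
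$$M=C_\varphi^2\,\varphi(3h)/\varphi(h/2)\le e^{C\kappa_n}$$
balls of radius $h$ centred in $S$. Put $q=\lceil\log_2(2M)\rceil$ and $\varepsilon=h/q$.

Start with $W=S$. Choose $x\in S$ for which $\mu(W\cap B(x,h))$ is at least half of its supremum over $S$. Then $\mu(W\cap B(x,2h))\le2^q\mu(W\cap B(x,h))$. So some $r\in\{h,h+\varepsilon,\dots,2h-\varepsilon\}$ satisfies
$$\mu(W\cap B(x,r+\varepsilon))\le2\mu(W\cap B(x,r)).$$
Keep the set $W\cap B(x,r)$, remove $B(x,r+\varepsilon)$ from $W$, and repeat.

As $S$ is totally bounded, each step removes at least a fixed fraction of $\mu(W)$. We stop when $\mu(W)\le1/2$. The sets kept are $\varepsilon$-separated and have total mass at least $1/4$. Their $\varepsilon/2$-neighbourhoods have mass at most $C_\varphi\varphi(h_n/2)$. Lemma 2 and (4) give $\mathcal R_n^{\rm bin}\gtrsim\varepsilon^{2\beta}\gtrsim u_n$. $\square$

**Proof of (ii).** Combine (i), (16) and Lemma 3(i). $\square$

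**Proof of (iii).** As in Linial, London and Rabinovich [14], we use expanders to control Hilbert-valued maps. The Cayley graphs of $SL_2(\mathbb Z/q\mathbb Z)$, for odd primes $q$ and the elementary generators, are $4$-regular with spectral gaps bounded away from $0$ (Lubotzky [16, Section 4.4]). Consequently, their diameters are of the order of the logarithm of their size. Also, the variance of a Hilbert-valued map on such a graph is at most a constant times its largest squared increment along an edge.

Choose such graphs $\mathcal G_k$ with $\ln\#\mathcal G_k\asymp\kappa(2^{-k})$. Denote their graph distances by $d_k$ and their diameters by $\Delta_k$. Let $X$ have independent uniform coordinates in $\prod_k\mathcal G_k$, equipped with the metric $\max_k2^{-k}d_k/\Delta_k$. Then $X$ is homogeneous. The space is compact, so it embeds isometrically in $C([0,1])$ by the Banach–Mazur theorem.

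A ball of radius $h$ constrains only the coordinates with $2^{-k}>h$. It leaves between $1$ and $5^{2^kh\Delta_k}$ values to each of them. Hence (15) holds with
$$\Phi(h)=\sum_{2^{-k}>h}\ln\#\mathcal G_k .$$
In the case of $H_M$, we conclude as in Section 6.4.2. In the case of $H_L$, we have $\Phi(h)\lesssim h^{-\alpha}$. A single coordinate with $2^kh$ between two small constants gives $\varphi(h)\le(\#\mathcal G_k)^{-1/2}\le e^{-ch^{-\alpha}}$. So the required assumption holds in both cases.

Let $V_h$ be the space of functions of the coordinates with $2^{-k}>h$. Its dimension is $e^{\Phi(h)}$. By the Efron–Stein inequality,
$$b(V_h)\le C\sum_{2^{-k}\le h}(2^{-k}/\Delta_k)^{2\beta}\lesssim(h/\kappa(h))^{2\beta}.$$
Lemma 3 gives $\mathcal R_n\lesssim u_n$, and (i) gives the reverse inequality. $\square$

## Appendix A: Proof of (2) for the random phase series

Let $a=1/2+1/\alpha$, $\xi_j=2-2\cos\Theta_j$ and $Q=\sum_jj^{-2a}\xi_j$, so that $\varphi(h)=\mathbb P(Q\le h^2)$. The function $g(s)=-\ln\mathbb Ee^{-s\xi_1}$ is increasing and at most $C\min\{s,\ln(2+s)\}$. Comparison with an integral gives, for some $c_0>0$,
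$$K(t):=-\ln\mathbb Ee^{-tQ}=\sum_jg(tj^{-2a})=c_0t^{1/(2a)}+O(\ln(2+t)).$$
Therefore, for some $c_2>0$,
$$I(h):=\min_{t\ge0}\{th^2-K(t)\}=-c_2h^{-\alpha}+O(\ln(1/h)),$$
and the minimiser satisfies $t^{1/(2a)}\asymp h^{-\alpha}$. Chernoff's bound $\varphi(h)\le e^{I(h)}$ is the upper estimate in (2).

For the lower estimate, tilt the law by $e^{-tQ+K(t)}$, with $t$ the minimiser. Under the new law, $t(Q-h^2)$ is centred, and $tQ$ is the sum of the independent terms $s_j\xi_j$, where $s_j=tj^{-2a}$.

As $s\to\infty$, the law of $s\xi_1$ tilted by $e^{-s\xi_1}$ converges to a Gamma$(1/2)$ law, with all moments. The terms thus have variances of order $\min\{1,s_j^2\}$, and third absolute central moments at most $C\min\{1,s_j^3\}$. The total variance has order $h^{-\alpha}$, and the third moments sum to $O(h^{-\alpha})$.

By the Berry–Esseen theorem, for a large constant $C_2$ and small $h$, the event $\{-C_2\le t(Q-h^2)\le0\}$ has tilted probability at least $h^{\alpha/2}$. Undoing the tilt gives $\varphi(h)\ge h^{\alpha/2}e^{I(h)-C_2}$. $\square$
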